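# ONE ESTIMATE FOR THE RECOVERY OF STRUCTURED REPRESENTATIONS BY $\ell^1$ MINIMIZATION AND GREEDY ALGORITHMS

Claude

*Autonomous unpublished manuscript*

### ABSTRACT

A multichannel signal is often modeled as $X=\mathbf AS\Phi^T$, where $\mathbf A$ is a mixing matrix and $\Phi$ a dictionary. Gribonval and Nielsen showed that if $S$ has few nonzero columns, each with a single nonzero entry, then $S$ is identifiable and is recovered by Basis Pursuit and by Matching Pursuits. Their proof goes through generalized Babel functions, a Neumann series and Tropp's Exact Recovery Condition.

We give a short self-contained proof, under a weaker hypothesis. Once the diagonal of the Gram matrix is shifted, its entries obey the same bound as the off-diagonal ones, and only one sum has to be estimated. Used along columns, this estimate gives recovery by Basis Pursuit. Used along rows, it gives recovery by Matching Pursuit and Orthogonal Matching Pursuit. No matrix is inverted and no eigenvalue is estimated.

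## 1. INTRODUCTION

Basis Pursuit [1] and Matching Pursuit [2] are two standard ways of computing sparse expansions in a redundant dictionary. Both are exact when the number of atoms in the expansion is small compared with the inverse of the coherence [3, 4, 5]. For multichannel dictionaries this guarantee is weak, because the coherence is at least that of the mixing matrix. Gribonval and Nielsen [6] obtained a better one by taking the positions of the nonzero coefficients into account. The purpose of this paper is to simplify the proof of their main theorem.

We begin with notation. Scalars are real or complex. A dictionary is a finite family $(\mathbf g_i)_{i\in F}$ of unit vectors in a space with inner product $[\cdot,\cdot]$, linear in its first argument, and we write $\mathcal D(S)=\sum_{i\in F}s_i\mathbf g_i$. In the multichannel case, the matrices $\mathbf A=[\mathbf a_1,\dots,\mathbf a_N]$ and $\Phi=[\phi_1,\dots,\phi_K]$ have columns of unit norm, $F=[1,N]\times[1,K]$, and $\mathbf g_{n,k}=\mathbf a_n\phi_k^T$. Then $\mathcal D(S)=\mathbf AS\Phi^T$, and for the Frobenius inner product

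$$[\mathbf g_{n,k},\mathbf g_{n',k'}]=\langle\mathbf a_n,\mathbf a_{n'}\rangle\,\langle\phi_k,\phi_{k'}\rangle. \tag{1}$$

The coherence of $\mathbf A$ is $\mu(\mathbf A)=\max_{n\ne n'}|\langle\mathbf a_n,\mathbf a_{n'}\rangle|$, and $\mu(\Phi)$ is defined likewise.

*Basis Pursuit* (BP) minimizes $\|S'\|_1=\sum_i|s'_i|$ subject to $\mathcal D(S')=X$.

A *greedy algorithm* starts from $S^{(0)}=0$ and runs as long as the residual $X^{(J)}=X-\mathcal D(S^{(J)})$ is nonzero. At each step it selects any index $i_J$ maximizing $|[X^{(J)},\mathbf g_i]|$. It then produces coefficients $S^{(J+1)}$, supported in $\{i_0,\dots,i_J\}$, such that

$$\|X^{(J+1)}\|^2\le\|X^{(J)}\|^2-|[X^{(J)},\mathbf g_{i_J}]|^2. \tag{2}$$

*Matching Pursuit* (MP) adds $[X^{(J)},\mathbf g_{i_J}]$ to the coefficient of index $i_J$, which gives equality in (2) by Pythagoras' theorem. *Orthogonal Matching Pursuit* (OMP) minimizes the norm of the residual over all coefficients supported in $\{i_0,\dots,i_J\}$. It therefore satisfies (2) as well, and its residual is orthogonal to the selected atoms.

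**Definition 1** *Let $X=\mathcal D(S)$. BP* recovers *$S$ if $S$ is its only minimizer. A greedy algorithm* recovers *$S$ if every run selects only indices in $\operatorname{supp}(S)$, and either stops with $S^{(J)}=S$ or continues indefinitely with $S^{(J)}\to S$.*

We prove the following result.

**Theorem 1** *Put $\mu=\max(\mu(\mathbf A),\mu(\Phi))$, and let $C\ge1$ be an integer with*

$$\mu+2(C-1)\,\mu(\Phi)<1. \tag{3}$$

*Let $X=\mathbf AS\Phi^T$, where $S$ has at most $C$ nonzero columns and at most one nonzero entry in each column. Then no other representation of $X$ has these two properties. Moreover BP, MP and OMP recover $S$, and OMP does so in at most $C$ steps.*

The main theorem of Gribonval and Nielsen [6, Theorems 1 and 5] assumes that

$$C<\frac12\Big(1+\frac1{\mu(\Phi)}\Big)-\max\Big(0,\frac{\mu(\mathbf A)}{\mu(\Phi)}-1\Big). \tag{4}$$

Multiplying by $2\mu(\Phi)$ turns (4) into $\mu+2(C-1)\mu(\Phi)<1-(\mu-\mu(\Phi))$, which implies (3). Since the case $C=0$ is trivial, Theorem 1 contains their theorem. In fact, (3) is (4) with its last term halved. For $C\ge2$, condition (4) forces $\mu(\mathbf A)<1/2$, whereas (3) admits any $\mu(\mathbf A)<1$ if $\Phi$ is incoherent enough.

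Let us compare our argument with earlier ones. The proof in [6] estimates a Babel function of the product dictionary and deduces the Exact Recovery Condition by a Neumann series. It then appeals to Tropp [5] for BP and OMP, and to Gribonval and Vandergheynst [7] for MP. The simplest alternative we know is to adapt the direct proofs for unstructured sparsity in Foucart and Rauhut [8, Theorems 5.14 and 5.15]; see also [9, Theorem 10.4] and, for another short treatment of OMP, [10]. The proofs in [8] avoid the Neumann series, but they carry two different sums, one for atoms in the support and one for atoms outside it. These sums are weighed against each other once for BP and once for OMP. Linear independence of the atoms in the support is a separate step, and plain MP needs a further argument.

Here there is one sum, with one bound valid for all atoms. BP takes one displayed inequality. A second one gives the correct selection of atoms, the termination of OMP and the convergence of the MP coefficients, with no separate step for linear independence.

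The ingredients have clear precedents.

- The factor $1+\mu$ appears in the null space estimates of Donoho and Elad [3] and of Gribonval and Nielsen [4].
- Lemma 1 is a special case, for a fixed support, of the argument of Juditsky and Nemirovski [11, Section 4.2], which bounds the columns of $\mathrm{Id}-Y^T\mathcal D$ for an auxiliary matrix $Y$. Its first inequality goes back to Donoho and Huo [12]. Such matrices are also used in [13] to design a different, non-Euclidean, pursuit algorithm.
- Examining the largest coefficient of the residual is the device used for OMP in [8]. That the analysis of atom selection carries over from OMP to MP was observed in [7].
- Condition (3) can also be extracted from known general criteria, namely the Neumann condition as stated in [14, Proposition 2.2] or, for OMP, the condition $\mu+2\mu^+<1$ of Makurin, Malykhin, Ryutin and Temlyakov [15, Theorem 1.2].

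Our contribution is the proof. It rests on the observation that the shifted Gram matrix used for BP also governs MP and OMP, and that for the supports of Theorem 1 the required estimate is immediate. None of the results just cited is used below.

Section 2 shows that one condition on the Gram matrix implies recovery, first by BP and then by greedy algorithms. Section 3.1 verifies this condition and completes the proof of Theorem 1. Section 3.2 derives the more general multichannel recovery results of [6] from the same condition.

## 2. AN IDENTIFIABLE STRUCTURE DEFINED BY THE GRAM MATRIX

In this section the dictionary is arbitrary. For $\lambda>0$, put

$$e_{ij}=\delta_{ij}-\lambda^{-1}[\mathbf g_j,\mathbf g_i],\qquad i,j\in F.$$

Then $|e_{ij}|=|e_{ji}|$, and every coefficient sequence $Z$ satisfies

$$z_i-\lambda^{-1}[\mathcal D(Z),\mathbf g_i]=\sum_{j\in F}e_{ij}z_j. \tag{5}$$

**Definition 2** *The class $\mathcal S_E$ consists of the sets $I\subseteq F$ for which there is a $\lambda>0$ such that*

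$$\sum_{j\in I}|e_{ij}|<\frac12\qquad\text{for every } i\in F. \tag{6}$$

### 2.1. Recovery by $\ell^1$ minimization

**Lemma 1** *If $I=\operatorname{supp}(S)\in\mathcal S_E$, then BP recovers $S$.*

**Proof.** Any other representation of $\mathcal D(S)$ is $S+Z$ with $Z\ne0$ and $\mathcal D(Z)=0$. By (5), $|z_j|\le\sum_{i\in F}|e_{ij}||z_i|$ for every $j$. The triangle inequality and (6) give

$$\|S+Z\|_1-\|S\|_1\ \ge\ \|Z\|_1-2\sum_{j\in I}|z_j|\ \ge\ \sum_{i\in F}|z_i|\Big(1-2\sum_{j\in I}|e_{ij}|\Big)\ >\ 0.\qquad\square$$

In particular $\mathcal S_E$ is *identifiable* in the sense of [6]: a signal has at most one representation with support in $\mathcal S_E$, since any such representation is its only $\ell^1$ minimizer.

### 2.2. Recovery by Matching Pursuits

**Lemma 2** *If $I=\operatorname{supp}(S)\in\mathcal S_E$, then every greedy algorithm recovers $S$, and OMP stops after at most $|I|$ steps.*

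**Proof.** Suppose that the indices selected before step $J$ lie in $I$. Then $Z=S-S^{(J)}$ is supported in $I$, and $X^{(J)}=\mathcal D(Z)$. Put $m_J=\max_i|z_i|$. If $m_J=0$, the algorithm stops with $S^{(J)}=S$. Otherwise (5) and (6) give

$$\big|z_i-\lambda^{-1}[X^{(J)},\mathbf g_i]\big|<\frac{m_J}2\qquad\text{for every } i\in F.$$

So $|[X^{(J)},\mathbf g_i]|$ is smaller than $\lambda m_J/2$ where $z_i=0$, and larger than $\lambda m_J/2$ where $|z_i|=m_J$. The algorithm therefore continues, with

$$i_J\in I\qquad\text{and}\qquad|[X^{(J)},\mathbf g_{i_J}]|>\lambda m_J/2. \tag{7}$$

By induction, every selected index lies in $I$, and a run can stop only at $S$.

If a run is infinite, summing (2) and using (7) gives $\sum_J(\lambda m_J/2)^2\le\|X\|^2$. Hence $m_J\to0$, that is, $S^{(J)}\to S$.

For OMP, the residual is orthogonal to the atoms already selected. By (7), each step then selects a new element of $I$, so there are at most $|I|$ steps. $\square$

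## 3. APPLICATION TO STRUCTURED MULTICHANNEL REPRESENTATIONS

We return to the dictionary $\mathcal D(S)=\mathbf AS\Phi^T$, for which it remains to check (6). We say that the index $(n,k)$ lies in row $n$ and column $k$.

### 3.1. One nonzero entry per column

**Proof of Theorem 1.** Let $I=\operatorname{supp}(S)$ and take $\lambda=1+\mu$. Then $\lambda e_{ii}=\mu$, so by (1) we have $\lambda|e_{ij}|\le\mu$ for *all* $i$ and $j$. When $i$ and $j$ lie in different columns, (1) gives the better bound $\lambda|e_{ij}|\le\mu(\Phi)$.

Fix $i\in F$. The set $I$ has at most $C$ elements, and at most one of them lies in the column of $i$. Hence

$$\sum_{j\in I}|e_{ij}|\le\frac{\mu+(C-1)\mu(\Phi)}{1+\mu}<\frac12,$$

where the last inequality is exactly (3). Thus $I\in\mathcal S_E$, and Lemmas 1 and 2 give the recovery statements. Any representation of $X$ with the same two properties is likewise the only $\ell^1$ minimizer, so it equals $S$. $\square$

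### 3.2. Several nonzero entries per column

Gribonval and Nielsen also treat more general supports [6, Theorem 6 and Corollaries 1 and 2]. These results are stated in terms of Tropp's Babel function

$$\mu_1(\mathbf A,R)=\max\Big\{\sum_{n'\in L}|\langle\mathbf a_n,\mathbf a_{n'}\rangle|\ :\ |L|\le R,\ n\notin L\Big\}$$

and its analogue for $\Phi$. They follow from Section 2 with $\lambda=1$. The count needed is that of [6, Lemma 5], and we give it in full.

**Theorem 2** *Let $R,C\ge1$ be integers, put $\rho=1+\mu_1(\mathbf A,R-1)$, and assume that*

$$\max\big(\rho\,\mu_1(\Phi,C),\ \ \mu_1(\mathbf A,R)+\rho\,\mu_1(\Phi,C-1)\big)<\frac12. \tag{8}$$

*If $I$ meets at most $C$ columns, each in at most $R$ elements, then $I\in\mathcal S_E$. The same is true with rows in place of columns and with $\mathbf A$ and $\Phi$ exchanged.*

**Proof.** Take $\lambda=1$ and fix $i=(n,k)$. Since $e_{ii}=0$, column $k$ contributes at most $\mu_1(\mathbf A,R)$ to the sum in (6).

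For any nonempty set $L$ of at most $R$ rows, $\sum_{n'\in L}|\langle\mathbf a_n,\mathbf a_{n'}\rangle|\le\rho$. Indeed, bound one term by $1$, choosing $n'=n$ if $n\in L$, and bound the remaining sum by $\mu_1(\mathbf A,R-1)$. By (1), a column $k'\ne k$ therefore contributes at most $\rho\,|\langle\phi_k,\phi_{k'}\rangle|$.

Summing over the columns that meet $I$, we obtain at most the first quantity in (8) if column $k$ is not among them, and at most the second if it is. This proves (6). The statement for rows follows from the symmetry of (1). $\square$

By Lemmas 1 and 2, a representation with such a support is recovered by BP, MP and OMP. Two such representations of one signal coincide, even if they correspond to different pairs $(R,C)$, or if one satisfies the column condition and the other the row condition.

## 4. CONCLUSION

The multichannel recovery theorem of Gribonval and Nielsen reduces to the single estimate (6). For coefficient matrices with at most one nonzero entry per column, the choice $\lambda=1+\mu$ makes this estimate a count of at most $C$ terms. Identifiability and recovery by Basis Pursuit, Matching Pursuit and Orthogonal Matching Pursuit then follow from the triangle inequality and Pythagoras' theorem, with half the original penalty for the coherence of the mixing matrix.
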